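\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\renewcommand{\thelem}{\arabic{section}.\arabic{lem}}
\renewcommand{\theprop}{\arabic{section}.\arabic{prop}}
\renewcommand{\thedefn}{\arabic{section}.\arabic{defn}}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{A short proof of noise-induced synchronization of Hegselmann-Krause dynamics on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Hegselmann-Krause (HK) model on the real line with at least two agents and non-degenerate, independent and identically distributed additive noise. A theorem of Su, Guo, Chen and Chen says that the agents almost surely quasi-synchronize in finite time if the noise is confined to an interval no longer than the confidence threshold, and almost surely fail to quasi-synchronize otherwise. We give a short proof. Among the neighbor graphs that occur infinitely often on a sample path, take one with the most edges. For noise within the threshold, this graph is a disjoint union of complete graphs and the system eventually never leaves it. A random walk argument then shows that it has only one component. This extremal choice replaces the successive mergers, stopping times and restarts of the original proof, and the only result quoted is a textbook theorem on martingales. For noise beyond the threshold, we show that the diameter of the group is almost surely unbounded.
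\end{abstract}

\section{Introduction}\label{intro}

\IEEEPARstart{A}{veraging} over nearby agents is one of the simplest local rules by which a group can organize itself. In the Hegselmann-Krause (HK) model \cite{Krause2000,Hegselmann2002}, each agent repeatedly moves to the mean of the states within a confidence threshold $\epsilon$ of its own, and the group often freezes into several clusters. Random perturbations change this outcome. In several noisy versions of the model, the clusters have been seen to wander and coalesce \cite{Pineda2013,Wang2017}.

For states confined to $[0,1]$, Su, Chen and Hong \cite{Su2017} proved that centered, non-degenerate, independent and identically distributed (i.i.d.) noise bounded by $\epsilon/2$ almost surely (a.s.) brings all agents within $\epsilon$ of one another for good. This behavior is called \emph{quasi-synchronization}. Su, Guo, Chen and Chen \cite{Su2019} then treated the whole real line, where for non-degenerate i.i.d.\ noise the criterion is that the noise lie in an interval of length $\epsilon$. Later work covers heterogeneous thresholds on $[0,1]$ \cite{Chen2019} and higher dimensions \cite{Su2025}. The latter paper quotes the result on the line from \cite{Su2019}, and we know of no other proof of it.

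The difficulty on the line is that clusters can be arbitrarily far apart, so no time window of fixed length offers a chance of synchronization from every state. The proof in \cite{Su2019} meets this with three layers of argument. First, favorable noise turns the group into separate clusters. Next, the clusters are merged in rounds, each consisting of a wait until two clusters meet, finite by the law of the iterated logarithm, and another stretch of favorable noise. This gives a uniform probability of success at a stopping time. Finally, the whole construction is restarted after each failure.

In this paper the three layers are replaced by one extremal choice, made on a fixed sample path. Suppose the noise is within the threshold, and let $H$ have the most edges among the neighbor graphs that occur infinitely often. The noise always has a chance of completing every component of the current graph, so maximality forces the components of $H$ to be complete already. Such a graph cannot lose an edge in one step, and at late times maximality forbids it to gain one. The graph therefore freezes at $H$. Two components of $H$ would then move as random walks that never meet, which has probability zero. The argument does not count mergers, introduces no stopping times, and never estimates the probability of synchronization. It also covers, with no extra work, the two propositions of \cite{Su2019} on noise that is independent but not identically distributed.

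Several ingredients are borrowed. The survival of a complete cluster and the use of noise pointing toward a midpoint come from \cite{Su2017,Su2019}. Treating noise as a control input goes back to \cite{Chen2017}, and steering all agents to a prescribed point of $[0,1]$ appears in \cite{Chen2019}. The random walk formed by two cluster means is used in \cite{Su2019}. Looking at the interactions that occur infinitely often is customary in consensus theory; see, e.g., \cite{Blondel2005}. What we add is the maximal graph argument and the form of steering that it needs (Lemma \ref{closure}), in which groups and targets are chosen once and different groups cannot interfere.

Section \ref{model} fixes the notation, and Section \ref{results} contains the statements and all proofs. Section \ref{examples} works through small examples, and Section \ref{conclusions} concludes.

\section{Model and definitions}\label{model}

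Let $\V=\{1,\ldots,n\}$ be the set of agents. Throughout, $n\geq 2$, since a single agent is always synchronized. The threshold $\epsilon>0$ and the initial state $x(0)\in\R^n$ are arbitrary and fixed. For $i\in\V$ and $t\geq0$ the states obey
\begin{equation}\label{HK}
x_i(t+1)=\tx_i(t)+\xi_i(t+1),
\end{equation}
where $\xi_i(t+1)$ is the noise and $\tx_i(t)$ is the mean of $x_j(t)$ over the neighbor set
\begin{equation}\label{neigh}
\mathcal{N}_i(t)=\{j\in\V : |x_j(t)-x_i(t)|\leq\epsilon\}.
\end{equation}
Let $\F_t$ be the $\sigma$-algebra generated by the noise up to time $t$, so that $x(t)$ is $\F_t$-measurable. For a nonempty set $I\subseteq\V$, we write $x_I(t)$ and $\xi_I(t)$ for the means of $x_i(t)$ and $\xi_i(t)$ over $i\in I$.

\begin{defn}
The \emph{neighbor graph} $\G(t)$ has vertex set $\V$ and joins distinct agents $i,j$ when $|x_i(t)-x_j(t)|\leq\epsilon$. The \emph{closure} $\overline{H}$ of a graph $H$ on $\V$ is obtained by making each connected component of $H$ complete. Inclusion of graphs means inclusion of their edge sets.
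\end{defn}

The next definition follows \cite{Su2017,Su2019}.

\begin{defn}\label{qs}
Put
\[
d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|,\qquad d_\V=\limsup_{t\to\infty}d_\V(t).
\]
A sample path \emph{reaches quasi-synchronization} if $d_\V\leq\epsilon$. It does so \emph{in finite time} if $d_\V(t)\leq\epsilon$ for all sufficiently large $t$.
\end{defn}

\section{Main Results}\label{results}

We begin with the statement for i.i.d.\ noise. It is Theorem 3.1 of \cite{Su2019}, with the conclusion $d_\V=\infty$ added to part (ii).

\begin{thm}[Critical amplitude for i.i.d.\ noise]\label{main}
Suppose that the noises $\xi_i(t)$, $i\in\V$, $t\geq1$, in (\ref{HK})-(\ref{neigh}) are i.i.d.\ and non-degenerate.
\begin{enumerate}
\item[(i)] If some closed interval of length $\epsilon$ contains $\xi_1(1)$ with probability one, then the system a.s.\ reaches quasi-synchronization in finite time.
\item[(ii)] If there is no such interval, then $d_\V=\infty$ a.s. In particular, quasi-synchronization has probability zero.
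\end{enumerate}
\end{thm}

Each part is a case of a proposition on independent noise. The first is Proposition 3.1 of \cite{Su2019}.

\begin{prop}[Sufficient condition for independent noise]\label{suff}
Suppose that the $\xi_i(t)$ are independent, have a common mean, and a.s.\ lie in $[\delta_1,\delta_2]$, where $0<\delta_2-\delta_1\leq\epsilon$. Put $c=(\delta_1+\delta_2)/2$, and suppose that there are $a,p>0$ with
\[
P\{\xi_i(t)\geq c+a\}\geq p,\qquad P\{\xi_i(t)\leq c-a\}\geq p
\]
for all $i$ and $t$. Then a.s.\ $d_\V(t)\leq\delta_2-\delta_1$ for all sufficiently large $t$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main} (i)]
Let $\delta_1$ and $\delta_2$ be the least and greatest points of the support of $\xi_1(1)$. Then $0<\delta_2-\delta_1\leq\epsilon$. Every neighborhood of either point has positive probability, so Proposition \ref{suff} applies with $a=(\delta_2-\delta_1)/4$.
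\end{proof}

The proof of Proposition \ref{suff} uses two standard facts of probability and one lemma on the dynamics. The first fact is the only result that we quote.

\begin{lem}[{\cite[Theorem 4.3.1]{Durrett2019}}]\label{mart}
Almost surely, a martingale with uniformly bounded increments either converges to a finite limit or is unbounded both above and below.
\end{lem}

The second is a form of L\'evy's conditional Borel-Cantelli lemma, and we include its usual proof.

\begin{lem}\label{BC}
Fix an integer $L\geq1$ and $\rho>0$. For $t\geq0$ let $A_t\in\F_t$ and $B_t\in\F_{t+L}$ be events with $P\{B_t\mid\F_t\}\geq\rho$. Then a.s., if $A_t$ occurs infinitely often, so does $A_t\cap B_t$. In particular, $B_t$ a.s.\ occurs infinitely often.
\end{lem}

\begin{proof}
For each $r\in\{0,\ldots,L-1\}$, the partial sums of
\[
\mathbf{1}_{A_t}\bigl(\mathbf{1}_{B_t}-P\{B_t\mid\F_t\}\bigr),\qquad t=r,\,r+L,\,r+2L,\ldots
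\]
form a martingale for $(\F_{r+kL})_{k\geq0}$ with increments bounded by $1$. If $A_t$ occurs infinitely often and $A_t\cap B_t$ does not, one of these $L$ martingales tends to $-\infty$. By Lemma \ref{mart} this has probability zero. For the last assertion, let $A_t$ be the sure event.
\end{proof}

Replacing $\xi_i(t)$ by $\xi_i(t)-c$ and $x_i(t)$ by $x_i(t)-ct$ preserves (\ref{HK}), the distances between agents, and the equality of the noise means. Under the hypotheses of Proposition \ref{suff} we may therefore assume that $c=0$, so that
\begin{equation}\label{norm}
|\xi_i(t)|\leq\frac{\delta_2-\delta_1}{2}\leq\frac{\epsilon}{2},\qquad P\{\pm\xi_i(t)\geq a\}\geq p
\end{equation}
for both signs. We discard the null set on which the first bound fails.

\begin{lem}\label{closure}
Under the hypotheses of Proposition \ref{suff}, let $L=\lceil n\epsilon/a\rceil$. Then for every $t\geq0$,
\[
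P\bigl\{\G(t+L)\supseteq\overline{\G(t)}\bigm|\F_t\bigr\}\geq p^{nL}.
\]
\end{lem}

\begin{proof}
List the agents in order of their states at time $t$, and cut the list into \emph{blocks} wherever consecutive states differ by more than $2\epsilon$. Each component of $\G(t)$ lies in a single block. Let $[c_i-r_i,c_i+r_i]$ be the smallest interval containing the time-$t$ states of the block of agent $i$. Then $r_i\leq n\epsilon$, and the intervals of different blocks are more than $2\epsilon$ apart. The blocks and their intervals are $\F_t$-measurable and are never updated.

Consider the event that, for all $i\in\V$ and $t\leq s<t+L$,
\begin{equation}\label{protocol}
\begin{cases}
\xi_i(s+1)\geq a & \text{if } \tx_i(s)\leq c_i,\\
\xi_i(s+1)\leq -a & \text{if } \tx_i(s)> c_i.
\end{cases}
\end{equation}
The signs required at step $s$ are $\F_s$-measurable, so given $\F_s$ that step has probability at least $p^n$. Hence the event has probability at least $p^{nL}$ given $\F_t$. We claim that on this event
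\begin{equation}\label{radius}
|x_i(t+k)-c_i|\leq R_i(k):=\max\{r_i-ka,\ \epsilon/2\}
\end{equation}
for all $i\in\V$ and $0\leq k\leq L$.

This is clear for $k=0$. Assume it for some $k<L$, and put $s=t+k$. Since $R_i(k)\leq r_i+\epsilon/2$, every agent is within $\epsilon/2$ of the interval of its block, so agents of different blocks are not neighbors at time $s$. As $c_i$ and $R_i(k)$ are constant on each block, averaging gives $|\tx_i(s)-c_i|\leq R_i(k)$. By (\ref{norm}) and (\ref{protocol}), the noise points toward $c_i$ and has size between $a$ and $\epsilon/2$. Thus
\begin{align*}
|x_i(s+1)-c_i|&=\bigl|\,|\tx_i(s)-c_i|-|\xi_i(s+1)|\,\bigr|\\
&\leq\max\{R_i(k)-a,\ \epsilon/2\}=R_i(k+1),
\end{align*}
which proves (\ref{radius}). Finally $R_i(L)=\epsilon/2$, so any two agents of one block are neighbors at time $t+L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
Almost every sample path has the following two properties.
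\begin{enumerate}
\item[(a)] For every graph $H$ on $\V$, if $\G(t)=H$ infinitely often, then $\G(t)\supseteq\overline{H}$ infinitely often.
\item[(b)] For all disjoint nonempty $I,J\subseteq\V$, the sequence
\[
S_{IJ}(t)=\sum_{s=1}^{t}\bigl(\xi_I(s)-\xi_J(s)\bigr)
\]
is unbounded both above and below.
\end{enumerate}
There are finitely many $H$, $I$ and $J$, so each choice can be checked separately. Property (a) follows from Lemmas \ref{BC} and \ref{closure} with $A_t=\{\G(t)=H\}$. For (b), $S_{IJ}$ is a martingale because the noises are independent with a common mean, and its increments are bounded by $\epsilon$. Given the past, each increment is at least $2a$ with probability at least $p^n$. By Lemma \ref{BC} this a.s.\ happens infinitely often, so $S_{IJ}$ does not converge, and Lemma \ref{mart} gives (b).

Fix such a path; the rest of the argument is deterministic. Call a graph \emph{recurrent} if it equals $\G(t)$ for infinitely many $t$. Since there are finitely many graphs on $\V$, the graph $\G(t)$ is recurrent for all $t$ from some $T_0$ on. Let $H$ be a recurrent graph with the greatest number of edges, and choose $T\geq T_0$ with $\G(T)=H$.

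\emph{The components of $H$ are complete.} By (a), some recurrent graph contains $\overline{H}$. Maximality gives $H=\overline{H}$.

\emph{The graph stays equal to $H$.} Suppose that $t\geq T$ and $\G(t)=H$. Each component $I$ of $H$ is the neighbor set of all its members, so
\begin{equation}\label{cluster}
x_i(t+1)=x_I(t)+\xi_i(t+1),\qquad i\in I.
\end{equation}
At time $t+1$ these agents are within $\delta_2-\delta_1\leq\epsilon$ of one another. Hence the recurrent graph $\G(t+1)$ contains $H$, and by maximality it equals $H$. By induction, $\G(t)=H$ and (\ref{cluster}) hold for all $t\geq T$.

\emph{The graph $H$ is connected.} Suppose that $I$ and $J$ are distinct components. For $t\geq T$ they span intervals more than $\epsilon$ apart, so $Z(t)=x_I(t)-x_J(t)$ satisfies $|Z(t)|>\epsilon$. Averaging (\ref{cluster}) over each component gives
\[
Z(t)=Z(T)+S_{IJ}(t)-S_{IJ}(T),\qquad t\geq T.
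\]
The steps of $Z$ thus have size at most $\epsilon$, so $Z$ never changes sign after time $T$. Then $S_{IJ}$ is bounded on one side, contrary to (b).

Therefore (\ref{cluster}) holds with $I=\V$, and $d_\V(t)\leq\delta_2-\delta_1$ for all $t>T$.
\end{proof}

It remains to treat large noise. The next statement has the hypotheses of Proposition 3.2 of \cite{Su2019} and a stronger conclusion.

\begin{prop}[Necessary condition for independent noise]\label{nece}
Suppose that the $\xi_i(t)$ are independent, and that there are $q>0$ and $\delta_1,\delta_2$ with $\delta_2-\delta_1\geq\epsilon$ such that
\[
P\{\xi_i(t)<\delta_1\}\geq q,\qquad P\{\xi_i(t)>\delta_2\}\geq q
\]
for all $i$ and $t$. Then $d_\V=\infty$ a.s.
\end{prop}

\begin{proof}
Fix an integer $L\geq1$. Given $t$, let $i$ be the least index that maximizes $\tx_i(t)$. Let $B_t$ be the event that $\xi_i(s)>\delta_2$ and $\xi_j(s)<\delta_1$ for all $j\neq i$ and $t<s\leq t+L$. Since $i$ is $\F_t$-measurable, $P\{B_t\mid\F_t\}\geq q^{nL}$.

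On $B_t$, the lead $x_i(s)-\max_{j\neq i}x_j(s)$ exceeds $\epsilon$ at $s=t+1$. While the lead exceeds $\epsilon$, agent $i$ is not a neighbor of any other agent. Averaging then cannot reduce the lead, and the noise prescribed by $B_t$ adds more than $\epsilon$ to it. Hence $d_\V(t+L)>L\epsilon$ on $B_t$. Lemma \ref{BC} gives $d_\V\geq L\epsilon$ a.s., and $L$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
The support of $\xi_1(1)$ lies in no closed interval of length $\epsilon$, so it contains points $u,v$ with $v-u>\epsilon$. Choose $u<\delta_1<\delta_2<v$ with $\delta_2-\delta_1=\epsilon$. Both $P\{\xi_1(1)<\delta_1\}$ and $P\{\xi_1(1)>\delta_2\}$ are positive, so Proposition \ref{nece} applies.
\end{proof}

The corresponding argument in \cite{Su2019} uses one step of outward noise and shows that $d_\V(t)>\epsilon$ infinitely often. Running $L$ steps also secures the strict inequality $d_\V>\epsilon$, which is what failure of quasi-synchronization means under Definition \ref{qs}. For states in $[0,1]$ and noise with a density bounded below, an analogous conclusion, $d_\V=1$ for large noise, is in \cite[Theorem 3.1]{Chen2019}.

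\section{Examples}\label{examples}

The following exact computations illustrate the proofs and are not used in them. Take $n=6$, $\epsilon=12$ and
\[
x(0)=(0,0,12,24,36,36).
\]
The graph $\G(0)$ is connected, and $\tx(0)=(4,4,9,27,32,32)$. Without noise, the group splits into two triples, which rest at $17/3$ and $91/3$ from time $2$ on.

Now let the noise be $\pm1$ with equal probabilities. In Lemma \ref{closure} with $t=0$ there is one block, with center $18$. One step of (\ref{protocol}) gives
\[
x(1)=(5,5,10,26,31,31),
\]
whose graph is disconnected. Thus even inward noise does not keep a component together, and this is why the lemma keeps its blocks and centers fixed. Both triples go on aiming at $18$. They are at $23/3$ and $85/3$ at time $2$, their distance then falls by $2$ per step, and $\G(7)$ is complete.

Finally, let the noise be $\pm7$, so that its range $14$ exceeds $\epsilon$, and start all agents at $0$. If one agent receives $+7$ and the others $-7$ for $L$ steps, then $d_\V(L)=14L$. This is the escape used in Proposition \ref{nece}.

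\section{Conclusions}\label{conclusions}

For the HK model on the line with non-degenerate i.i.d.\ noise whose range is at most $\epsilon$, quasi-synchronization rests on three facts. The noise can complete all components of the neighbor graph in bounded time, with probability bounded below. A graph with complete components loses no edge in the next step. Two clusters a.s.\ cannot stay apart forever. Choosing a recurrent graph with the most edges combines these facts without following individual mergers. For a wider range of noise, one agent infinitely often escapes to any prescribed distance. Like the original theorem, these results give no bound on the synchronization time, whose expectation can be infinite \cite{Su2025}.

\end{document}
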